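# Hiding Causal Effects from a Proxy: Confounder Dimension and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy-based test of "$X$ does not cause $Y$" asks whether the treatment $X$, the outcome $Y$ and the proxy $W$ can be independent given a hidden variable $U$. Nonparametric tests of this kind usually assume completeness. We assume instead that $U$ has at most $D$ coordinates and that the conditional densities are real analytic. For strictly positive analytic densities on a cube, we characterize this hypothesis exactly.

We then show that the least such $D$ is not found by counting in the causal graph. Suppose that three vector-valued blocks share $d_0$ hidden variables, and that the three pairs are linked by $a,b,c$ further scalar channels, with analytic mechanisms. The graph suggests $d_0+a+b+c$ confounders. We prove that $\lfloor d_0+\omega(a,b,c)\rfloor+1$ reproduce the law exactly, where $\omega(a,b,c)$ is the exponent of rectangular matrix multiplication. For large enough blocks, this is optimal up to one variable among models whose conditional moments are rational, with a fixed denominator and linearly growing degree.

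Consequently, there are graphs with a causal edge for which every positive analytic model is matched by a model with no edge and fewer hidden variables. For scalar variables, we show that any explicit density outside the null hypothesis would give a superlinear lower bound on tensor rank with exponentially bounded coefficients.

## 1 Introduction

To conclude that a treatment $X$ acts on an outcome $Y$, one must rule out that a hidden variable $U$ produced their dependence. A proxy $W$ of $U$ helps, because without an effect the three observed variables are independent given $U$. This restricts the data only if $U$ is limited in some way. For discrete variables the limit is the number of levels, which Miao et al. (2018) turned into a rank test. Liu et al. (2024) proposed to reach continuous variables by discretization, under smoothness and completeness. They named the dimension of $U$ as a limitation of that approach.

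Dimension is the continuous counterpart of the number of levels. This raises a basic question: *which observed laws can a $D$-dimensional confounder generate with no causal effect?* Smoothness alone is too weak for the question to have content, since one scalar with $C^\infty$ mechanisms explains every positive analytic law (Remark 4.2).

With analytic mechanisms the dimension is a real constraint, and one expects to read it from the graph. If each pair of blocks is linked by $m$ independent scalar channels, then $3m$ confounders should be needed. Linear factor models can indeed need that many.

We show that this expectation fails for every such model once $m\ge2$. At most $\lfloor\omega m\rfloor+1$ confounders are needed, where $\omega<2.376$ is the exponent of matrix multiplication. After discretization, the three pairwise links form a matrix multiplication tensor, and a common cause decomposes that tensor into products. Fast decompositions use cancellation, which probabilities do not allow. Our main work is to remove the signs, and to merge all resolutions into one exact model, without adding a dimension.

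For strictly positive analytic densities on a cube, our contributions are:

1. We give a necessary and sufficient condition for an analytic no-effect explanation of dimension $D$ (Theorem 4.1).
2. We bound the least dimension for pairwise linked blocks by the matrix multiplication exponent (Theorem 4.6). For large enough blocks, the bound is sharp up to one variable among algebraic explanations (Theorem 4.7).
3. We exhibit causal effects that no test based only on dimension and analyticity can detect, and a complexity barrier in the scalar case (Section 4.3).

## 2 Related works

**Proxy-based tests.** Kuroki and Pearl (2014) and Miao et al. (2018) developed adjustment by proxies. For continuous variables, Liu et al. (2024), Wu et al. (2025) and Ying et al. (2025) test necessary conditions for independence given a latent variable, under completeness or bridge assumptions. Vollmer et al. (2026) identify effects when the proxy mechanism is known and complete. We make none of these assumptions, so our impossibility results do not contradict those works.

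**Counting hidden variables.** In linear Gaussian models, generic covariance ranks are sizes of trek separators (Sullivant et al., 2010). Prashant et al. (2025) and Li et al. (2026) give nonlinear rank criteria for two blocks, under conditions on the posterior or on the conditional scores. For discrete hidden variables the relevant notion is nonnegative rank (Allman et al., 2009; Zjawin et al., 2021). Hanna et al. (2023) define a common information dimension and compute it for Gaussian vectors. We know of no earlier determination of the latent dimension for three blocks in a nonparametric class.

**Tensor rank.** The closest idea is due to Chitambar et al. (2008). They observed that three pairwise entangled states form the matrix multiplication tensor, so that $\omega$ governs their preparation from a three-party state. Their setting allows signed amplitudes and requires only a nonzero chance of success. Ours requires an exact probability model. The nonnegative rank of the $N\times N$ multiplication tensor is $N^3$, so the saving does not transfer directly.

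Our removal of signs resembles the argument that states near the maximally mixed state are separable (Życzkowski et al., 1998). We also use the classical devices of evaluation and interpolation, Kronecker substitution, and paraproduct splitting.

## 3 Preliminary

**Problem setup.** The blocks $X,Y,W$ take values in $[-1,1]^{d_X}$, $[-1,1]^{d_Y}$ and $[-1,1]^{d_W}$. A function is *analytic* if it extends holomorphically to a complex neighbourhood of its compact domain. Throughout, the joint density $p(x,y,w)$ is strictly positive and analytic. We also write $x_1,x_2,x_3$ for $x,y,w$. Hidden variables take values in a torus $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$.

**Definition 3.1.** An *explanation* of $p$ of dimension $D$ is a variable $U\in\mathbb T^D$, with any law, given which $X,Y,W$ are mutually independent.

- It is *analytic* if the three conditional densities are analytic in $(x_i,u)$.
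- It is *algebraic* if there are a positive trigonometric polynomial $Z$ and a constant $C$ such that, for every multi-index $\alpha$, the function $Z(u)\,\mathbb E[X^\alpha\mid U=u]$ is a trigonometric polynomial of degree at most $C(1+|\alpha|)$, and likewise for $Y$ and $W$.

Let $D_{\rm an}(p)$ and $D_{\rm alg}(p)$ be the least $D\ge1$ for which such explanations exist. The null hypothesis is $\mathbb H_0^D: D_{\rm an}(p)\le D$.

Mutual independence is what the confounder and mediator diagrams of Liu et al. (2024) imply when the edge $X\to Y$ is absent. The torus is only a convenience. The substitution $u=\cos\phi$ turns a cube-valued variable into a torus-valued one, and conversely the torus may be read as $[0,2\pi]^D$. Thus algebraic explanations include all polynomial structural equations with bounded variables and arbitrary noise laws.

**Notations.** We write $\mathbf e(t)=\exp(\sqrt{-1}\,t)$, and $du$ for the uniform probability on a torus. Norms $|\cdot|$ of integer vectors and degrees of trigonometric polynomials refer to the largest coordinate. Constants $C,\eta>0$ may change from line to line. A function $f(x,u)$ is *graded* if, for some $C$ and all $\alpha$, $\int x^\alpha f(x,u)\,dx$ is a trigonometric polynomial of degree at most $C(1+|\alpha|)$.

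**Matrix multiplication.** The rank $R(T)$ of a trilinear form is the least number of products of three complex linear forms that sum to $T$. Let
$$\langle I,J,K\rangle=\sum_{i\le I,\,j\le J,\,k\le K}f_{ij}g_{ik}h_{jk},\qquad \omega(a,b,c)=\inf_{l\ge2}\log_l R\langle l^a,l^b,l^c\rangle .$$
This exponent is symmetric, lies between $a+b$ and $a+b+c$, and satisfies $\omega(m,m,m)=\omega m$ (Bürgisser et al., 1997). Strassen (1969) showed that $\omega<3$. We use two published bounds, and later improvements carry over:
$$\omega<2.376,\qquad\qquad \omega(a,m,m)=2m\ \text{ for } a\le0.3m. \tag{1}$$
They are due to Coppersmith and Winograd (1990) and Le Gall (2012).

## 4 Methodology

Section 4.1 characterizes the null hypothesis. Section 4.2 studies the least confounder dimension for pairwise linked blocks. Section 4.3 draws the consequences for testing. The main proofs are in the appendix.

### 4.1 An exact discretization of the null hypothesis

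Discretizing $U$ approximates $p$ by a finite sum of products. The first result says which such expansions come from a continuous confounder.

**Theorem 4.1.** *For a strictly positive analytic density $p$ and an integer $D\ge1$, the following are equivalent.*

1. *$D_{\rm an}(p)\le D$.*
2. *There are functions $\phi_{ir}$, holomorphic and bounded by $1$ on fixed complex neighbourhoods of the cubes, such that*
$$p=\sum_{r\ge1}\lambda_r\,\phi_{1r}(x)\,\phi_{2r}(y)\,\phi_{3r}(w),\qquad 0\le\lambda_r\le Ce^{-\eta r^{1/D}}. \tag{2}$$
3. *$p$ has an explanation of dimension $D$ in which the density of $U$ and the three conditional densities are all strictly positive and analytic.*

The factors in (2) may be signed or complex. So the hypothesis imposes no positivity constraint beyond $p>0$.

**Remark 4.2.** If the conditional densities need only be $C^\infty$, then every strictly positive analytic $p$ has an explanation of dimension one (Appendix B). That explanation is Lipschitz in total variation and has a compact latent space. The smoothness and tightness conditions of Liu et al. (2024), taken without completeness, therefore exclude none of these laws.

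If $Y$ and $W$ may depend on each other given $U$, they merge into one block. The criterion then concerns a single operator.

**Corollary 4.3.** *Let $\sigma_r$ be the singular values of the $L^2$ operator with kernel $p(x;(y,w))$. There is a $D$-dimensional $U$ with $X\perp\!\!\!\perp(Y,W)\mid U$ and analytic conditional densities if and only if $\sigma_r\le Ce^{-\eta r^{1/D}}$ for some $C,\eta>0$.*

### 4.2 Confounder dimension

For three blocks, singular values give way to tensor rank. We consider the following structure.

**Assumption 4.4** (Type $(d_0;a,b,c)$). There are integers $d_0\ge0$ and $a,b,c\ge1$ such that
$$p=\int f_1(x,u_0,s,t)\,f_2(y,u_0,s,v)\,f_3(w,u_0,t,v)\;d\nu_0(u_0)\,d\nu_1(s)\,d\nu_2(t)\,d\nu_3(v). \tag{3}$$
Here $\nu_0,\dots,\nu_3$ are arbitrary probability measures on $\mathbb T^{d_0},\mathbb T^a,\mathbb T^b,\mathbb T^c$. The factors $f_i$ are analytic and may be complex-valued.

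The channel $s$ between $X$ and $Y$ can carry a causal effect, as the next example shows.

**Example 4.5** (Proxy model with an effect). Let $U_0,S,T,V$ be independent hidden vectors of dimensions $d_0,a_0,b,c$, with arbitrary laws and $b,c\ge1$. Let $X_E$ consist of $a_1\ge1$ coordinates of $X$, and suppose that
$$X\leftarrow(U_0,S,T),\qquad W\leftarrow(U_0,T,V),\qquad Y\leftarrow(U_0,S,V,X_E),$$
with arbitrary positive analytic conditional densities. Then $W$ is a proxy for $U=(U_0,S,T,V)$, which has dimension $d=d_0+a_0+b+c$. The observed law has type $(d_0;a_0+a_1,b,c)$, as shown in Appendix C.

**Theorem 4.6.** *Under Assumption 4.4, put $d^*=d_0+\omega(a,b,c)$. Then $p$ has an analytic explanation of dimension $\lfloor d^*\rfloor+1$ with strictly positive conditional densities. If the factors $f_i$ are graded, this explanation is also algebraic.*

The theorem needs no genericity, and the blocks may have any dimensions.

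For the converse, we use a law in which each block sees a noisy copy of each of its sources. Let $P_j$ be the Legendre polynomials and put
$$k(\xi,\phi)=\tfrac12+\sum_{j\ge1}4^{-j}P_j(\xi)\cos j\phi,\qquad \xi\in[-1,1].$$
This is a positive, analytic, graded conditional density. Take the sources in (3) uniform. Give each block one coordinate drawn from $k(\cdot,\phi)$ for each source coordinate $\phi$ attached to it, independently given the sources. Any further coordinates are independent and uniform. Call the resulting factors $f_i^*$ and the law $p^*$.

In $p^*$, each pair of coordinates linked through $s$ is independent of everything else. It can therefore be read as a direct effect, so $p^*$ belongs to Example 4.5.

**Theorem 4.7.** *Suppose that $d_X\ge d_0+a+b$, $d_Y\ge d_0+a+c$ and $d_W\ge d_0+b+c$.*

1. *Let $f_i$ be any positive, analytic, graded factors. Let $p_\theta$ be the density proportional to (3), with uniform sources and factors $(1-\theta)f_i+\theta f_i^*$. For $\theta=1$, and for all but countably many $\theta\in[0,1]$,*
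$$d^*\le D_{\rm alg}(p_\theta)\le\lfloor d^*\rfloor+1 .$$
2. *For type $(0;m,m,m)$, let $D=D_{\rm an}(p^*)$. For every $\varepsilon>0$, the integer product of two $n\times n$ zero-one matrices is computed by Boolean circuits of size $O(n^{D/m+\varepsilon})$.*

For type $(0;m,m,m)$, part 1 gives
$$\lim_{m\to\infty}D_{\rm alg}(p^*)/m=\omega .$$
Finding this number of confounders is thus equivalent to finding $\omega$. By part 2, an analytic explanation with fewer than $\omega m$ variables would give circuits that beat every bilinear algorithm.

**Remark 4.8.** For $d_0=0$, a linear factor model for $p^*$ needs $a+b+c$ factors, even if errors may be correlated within blocks. Project the copies of $s$ in $X$, of $t$ in $W$, and of $v$ in $Y$ onto the span of the factors. The three projections are mutually orthogonal, because these groups are uncorrelated and lie in different blocks. Each has full dimension, because its group has nonsingular covariance with the copies in the partner block.

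### 4.3 Hypothesis test

We first record, by a routine argument, that laws outside $\mathbb H_0^D$ can be detected. Let $\mathcal N_M$ be the set of laws with a $D$-dimensional explanation whose conditional densities are holomorphic and bounded by $M$ on the complex $1/M$-neighbourhood of their domain. For a law $P$, let $P_{(k)}$ be its table with $2^k$ equal bins per coordinate. Put
$$\rho(P,Q)^2=\sum_{k\ge1}2^{-k}\|P_{(k)}-Q_{(k)}\|_2^2 .$$

**Proposition 4.9.** *Let $\hat P_n$ be the empirical law of $n$ independent observations. Reject when $\rho(\hat P_n,\mathcal N_M)>(n\alpha)^{-1/2}$. This test has level $\alpha$ on $\mathcal N_M$ for every $n$. Its power tends to one at every $p$ with $D_{\rm an}(p)>D$.*

Conversely, suppose that a model with a causal effect has $D_{\rm an}(p)\le D$. Then every test with pointwise asymptotic level $\alpha$ on $\mathbb H_0^D$ has asymptotic power at most $\alpha$ against it. Theorem 4.6 and (1) show that this happens for whole graphs.

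**Corollary 4.10.** *Consider any model of Example 4.5 with $b=c=m$, and let $d$ be its number of hidden variables.*

1. *If $a_0=0$ and $a_1\le0.3m$, then $D_{\rm an}(p)\le d+1$.*
2. *If $a_0=m-1$ and $a_1=1$, then $d=d_0+3m-1$ and $D_{\rm an}(p)\le d_0+\lfloor2.376m\rfloor+1$. This is at most $d$ for $m\ge2$, and less than $d$ for $m\ge4$.*

In the first case every hidden variable feeds the proxy, yet one extra confounder absorbs the effects of $\lfloor0.3m\rfloor$ treatment coordinates. In the second case, with $m=4$ and $d_0=0$, eleven hidden variables and a causal edge are matched by ten hidden variables and no edge. A rule that prefers the analytic model with the fewest hidden variables then rejects the true graph, whatever its positive analytic mechanisms are.

We finally turn to scalar $X,Y,W,U$. Call $p$ *explicit* if its Chebyshev coefficient $c_\alpha$ can be computed to $k$ bits in time polynomial in $|\alpha|$ and $k$.

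**Theorem 4.11.** *Let $d_X=d_Y=d_W=1$. Strictly positive analytic densities with $D_{\rm an}(p)>1$ exist. If an explicit one exists, then there is a polynomial-time computable sequence of $N\times N\times N$ integer tensors $T_N$, with entries of modulus at most $2^N$, that has the following property. For every $K$, infinitely many $T_N$ are not sums of at most $KN$ tensors $v_1\otimes v_2\otimes v_3$ with $\|v_i\|_\infty\le2^{KN}$.*

The explicit rank bounds known to us are linear in $N$, such as $3N-O(\log N)$ (Alexeev et al., 2011). We know of no superlinear bound under the stated restriction on coefficients. Proving that a valid test of $\mathbb H_0^1$ has nontrivial power against even one explicit positive analytic alternative would supply one.

## 5 Conclusions and Discussions

For positive analytic laws, the no-effect hypothesis with a $D$-dimensional analytic confounder is equivalent to a decay condition on tensor expansions. For pairwise linked blocks, fast matrix multiplication gives explanations smaller than the graph suggests. In the algebraic class, its exponent determines their least dimension up to one variable.

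**Limitations and future work.** In the full analytic class, we prove the lower bound only in terms of Boolean circuits, not in terms of $\omega$ itself. The explanations we construct are highly oscillatory, and we do not claim that they satisfy completeness or any fixed bound $M$. The saving in dimension concerns vector-valued blocks. It remains open whether a smaller explanation can also have a complete proxy.

# Appendix

## A Three lemmas

The first lemma lets several decompositions share one coordinate without interfering. Put $(\kappa_1,\kappa_2,\kappa_3)=(1,2,-3)$.

**Lemma A.1.** *Let $S\subseteq\{1,2,3\}$ be nonempty, let $\epsilon_i=\pm1$, and let $n_i\ge0$ be integers. Then*
$$\Big|\sum_{i\in S}\epsilon_i\kappa_i10^{n_i}\Big|\ge\tfrac12\,10^{\max_{i\in S} n_i},$$
*unless $S=\{1,2,3\}$, all $n_i$ agree and all $\epsilon_i$ agree.*

*Proof.* Let $n$ be the maximum. The only nonempty signed subset sums of $\{1,2,3\}$ that vanish are $\pm(1+2-3)$. So, outside the excluded case, the terms with $n_i=n$ contribute at least $10^n$ in modulus. The others contribute at most $5\cdot10^{n-1}$. ∎

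The second lemma passes between finite sums and integrals.

**Lemma A.2.** *Let $L\ge1$ be an integer.*

1. *There are trigonometric polynomials $\gamma_{ir}$ on $\mathbb T^D$, for $i\le3$ and $r\le L^D$, of degree at most $2L$ and modulus at most $(2L)^D$, with $\int\gamma_{1r}\gamma_{2r'}\gamma_{3r''}\,du=\mathbf 1\{r=r'=r''\}$.*
2. *On trigonometric polynomials of degree at most $L$, integration against a probability measure is a combination of $(2L+1)^D$ point evaluations, with coefficients of modulus at most $1$.*

*Proof.* Let $u_r$ run over the grid of spacing $2\pi/L$, and put
$$\gamma_{1r}=\gamma_{2r}=L^{-D}\sum_{\xi\in[0,L)^D}\mathbf e(\xi\cdot(u-u_r)),\qquad \gamma_{3r}=\sum_{\xi\in[0,2L)^D}\mathbf e(-\xi\cdot(u-u_r)).$$
Then $\gamma_{1r}(u_{r'})=\mathbf 1\{r=r'\}$. Also $\int P\gamma_{3r}\,du=P(u_r)$ whenever $P$ has frequencies in $[0,2L)^D$. This proves part 1.

For part 2, interpolate on the grid of spacing $2\pi/(2L+1)$. The cardinal functions are normalized Dirichlet kernels, which have modulus at most $1$. ∎

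The third lemma removes signs.

**Lemma A.3.** *Let $\nu$ be a probability measure on $\mathbb T^{D-1}$, and let $d\pi=du_1\,d\nu(u_2,\dots,u_D)$. Suppose that a strictly positive density satisfies*
$$p=\sum_{\tau=1}^t\int\prod_{i=1}^3g_{i\tau}(x_i,u)\,d\pi(u)$$
*with complex-valued analytic $g_{i\tau}$. Then*
$$p=\int A_1A_2A_3\,\mu(u_1)\,d\pi,$$
*where the $A_i(x_i,u)$ are positive and analytic, and $\mu$ is a positive trigonometric polynomial. If the $g_{i\tau}$ are graded, so are the $A_i$. The lemma also holds with $C^\infty$ in place of analytic.*

To obtain an explanation from this, put $Z_i(u)=\int A_i\,dx_i$. Use the conditional densities $A_i/Z_i$ and the latent law $Z_1Z_2Z_3\,\mu\,d\pi$. The explanation is algebraic when the $A_i$ are graded.

*Proof.* **Part I: a polynomial plus a small remainder.** Let $0<\varepsilon<1$. Choose $g'_{i\tau}$, polynomial in $x_i$ and trigonometric polynomial in $u$, uniformly within $\varepsilon$ of $g_{i\tau}$. Such functions are graded. Put $p_0=\operatorname{Re}\sum_\tau\int\prod_ig'_{i\tau}\,d\pi$, and use
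$$g_1g_2g_3-g_1'g_2'g_3'=(g_1-g_1')g_2g_3+g_1'(g_2-g_2')g_3+g_1'g_2'(g_3-g_3').$$
In each product, multiply the small factor by $\varepsilon^{-2/3}$ and the other two by $\varepsilon^{1/3}$. This gives
$$p-p_0=\operatorname{Re}\sum_{\sigma=1}^{3t}\int\prod_ih_{i\sigma}\,d\pi,\qquad |h_{i\sigma}|\le C\varepsilon^{1/3}, \tag{4}$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, the polynomial $p_0$ lies between $p_-:=\frac12\min p$ and $2\max p$.

**Part II: a positive model for $p_0$.** We claim that there is $\delta>0$, independent of $\varepsilon$, such that
$$p_0=\int k_1k_2k_3\,\mu\,du_1,\qquad k_i(x_i,u_1)\ge\delta,\quad \mu>0,\quad \bar\mu:=\int\mu\,du_1\ge p_-, \tag{5}$$
where $k_i$ and $\mu$ are polynomial in $x_i$ and trigonometric polynomial in $u_1$.

Put $P(\theta)=p_0(\cos\theta)$, with $\theta=(\theta_1,\theta_2,\theta_3)$ and the cosine taken coordinatewise. Let $E_i$ average over $\theta_i$. The operator $1-\delta+\delta E_i$ has inverse $(1-\delta E_i)/(1-\delta)$, which is within $2\delta/(1-\delta)$ of the identity for the uniform norm. Hence
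$$P_\delta=\prod_i(1-\delta+\delta E_i)^{-1}P$$
is positive for some $\delta$ depending only on $\min p$ and $\max p$.

Let $F=F_1F_2F_3$ be a product Fejér kernel, where $F_i$ belongs to block $i$. Divide the Fourier coefficients of $P_\delta$ by those of $F$ to obtain a trigonometric polynomial $Q$ with $F*Q=P_\delta$. As the order of $F$ grows, $Q\to P_\delta$ uniformly, so we may take $Q>0$. Then
$$P(\theta)=\int Q(\phi)\prod_i\big[\delta+(1-\delta)F_i(\theta_i-\phi_i)\big]\,d\phi .$$
Average this identity over all sign changes of the coordinates of $\theta$. The left side is unchanged. Each bracket becomes a polynomial in $x_i=\cos\theta_i$ that is at least $\delta$.

Choose an integer $J$ larger than the degrees in $\phi$ of $Q$ and of the integrand. No nonzero frequency of size less than $J$ is orthogonal to $(1,J,J^2,\dots)$. So we may integrate along $\phi=(u_1,Ju_1,J^2u_1,\dots)$ instead of over the whole torus. This proves (5), with $\bar\mu=\int Q=\int P\ge p_-$.

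**Part III: adding the remainder.** Let $N$ be an integer larger than the sum of the degrees in $u_1$ of $\mu,k_1,k_2,k_3$. Take an integer $M>N(6\cdot10^{3t}+1)$, and put $\beta=(4/\bar\mu)^{1/3}$. Define
$$A_i=k_i+\beta\operatorname{Re}\sum_{\sigma=1}^{3t}\mathbf e(\kappa_i10^\sigma Nu_1)\,h_{i\sigma}(x_i,Mu_1,u_2,\dots,u_D).$$
Since $\beta\le(4/p_-)^{1/3}$, (4) and (5) give $A_i>0$ for small $\varepsilon$. The $A_i$ inherit the regularity of the $g_{i\tau}$, and they are graded if the $g_{i\tau}$ are.

Expand $\mu A_1A_2A_3$, writing each real part as half the sum of a term and its conjugate. Every resulting term has the form
$$G(u_1)\,\mathbf e(\lambda Nu_1)\,H(Mu_1,u_2,\dots,u_D),$$
where $\deg G<N$ and $\lambda$ is an integer with $|\lambda|\le6\cdot10^{3t}$. The product of the first two factors has degree less than $M$. So the integral over $u_1$ is the mean of that product times the mean of $H$. It vanishes unless $\lambda=0$.

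By Lemma A.1, $\lambda=0$ only for the term $\mu k_1k_2k_3$ and for products of three oscillating terms with the same $\sigma$ and the same conjugation. Therefore
$$\int A_1A_2A_3\,\mu\,d\pi=p_0+\frac{\bar\mu\beta^3}{4}\operatorname{Re}\sum_\sigma\int\prod_ih_{i\sigma}\,d\pi=p. \qquad ∎$$

## B The null hypothesis

### B.1 Proof of Theorem 4.1

Clearly 3 implies 1.

**1 implies 2.** Let $g_i(x_i,u)$ be the conditional densities. Let $g_{i,n}$ be their Fourier truncations in $u$ at degree $2^n$, with $g_{i,-1}=0$. For real $u$, and $x_i$ in a fixed complex neighbourhood, analyticity gives
$$|g_{i,n}|\le C,\qquad |g_{i,n}-g_{i,n-1}|\le Ce^{-\eta2^n}.$$
The difference $\prod_ig_{i,n}-\prod_ig_{i,n-1}$ telescopes into three products, each with one small factor. Each product has degree at most $3\cdot2^n$ in $u$.

By Lemma A.2(2), the integral of this difference against the law of $U$ is a sum of $O(2^{nD})$ terms as in (2), with weights at most $Ce^{-\eta2^n}$. Sum over $n$ and list the terms in order. Those from step $n$ have index $r\le C2^{nD}$, which gives (2).

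**2 implies 3.** For $n\ge1$, let $G_n=\{r:10^{(n-1)D}\le r<10^{nD}\}$. Take $\gamma^{(n)}_{ir}$ from Lemma A.2(1) with $L=10^n$, and put
$$g_i(x_i,u)=\sum_{n\ge1}\mathbf e(13\kappa_i10^nu_1)\sum_{r\in G_n}\lambda_r^{1/3}\,\phi_{ir}(x_i)\,\gamma^{(n)}_{ir}(u). \tag{6}$$
The $n$th term has degree $O(10^n)$ in $u$, and modulus at most $C10^{2nD}e^{-\eta10^n}$ for real $u$. So the series converges on a complex neighbourhood, and $g_i$ is analytic.

In $\int g_1g_2g_3\,du$, consider three terms whose levels are not all equal and have maximum $n$. By Lemma A.1, their exponential prefactors have total frequency at least $6.5\cdot10^n$ in modulus. The remaining factors have total degree at most $6\cdot10^n$. So their integral vanishes. The terms with equal levels sum to (2). Now apply Lemma A.3 with $\pi$ uniform. ∎

### B.2 Proof of Remark 4.2

The Chebyshev series of $p$ is an expansion (2) with $d_X+d_Y+d_W$ in place of $D$. Its weights decay faster than every power of $r$. Form (6) from this expansion with $D=1$. The $n$th term has degree $O(10^n)$ and decays faster than every power of $10^n$. So the series converges with all derivatives. Apply the $C^\infty$ version of Lemma A.3. ∎

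### B.3 Proof of Corollary 4.3

Apply Theorem 4.1 to the blocks $X$ and $(Y,W)$, with an empty third block. Truncating (2) gives $\sigma_{r+1}\le C\sum_{s>r}\lambda_s$, which proves necessity.

Conversely, let $p=\sum_r\sigma_r\phi_r\psi_r$ be the singular value decomposition. The functions $\sigma_r\phi_r=\int p\,\psi_r$ are uniformly bounded on a fixed complex neighbourhood. So the orthonormal Legendre coefficients of $\phi_r$ have modulus at most
$$\min\{1,\;C\sigma_r^{-1}e^{-\eta|\alpha|}\}\le(C/\sigma_r)^{1/4}e^{-\eta|\alpha|/4}.$$
Hence $|\phi_r|\le C\sigma_r^{-1/4}$ on a fixed smaller neighbourhood, and the same holds for $\psi_r$. This gives (2) with $\lambda_r=C\sigma_r^{1/2}$. ∎

## C Upper bound on the dimension

### C.1 Details of Example 4.5

Expand the conditional density of $Y$ in Chebyshev polynomials of $x_E$, as $\sum_jT_j(x_E)\,g_j$. For some $\zeta<1$, we have $|g_j|\le C\zeta^{2|j|}$ on a complex neighbourhood in the other variables. The expansion equals
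$$\int_{\mathbb T^{a_1}}\Big(\sum_j\zeta^{|j|}T_j(x_E)\,\mathbf e(j\cdot s')\Big)\Big(\sum_j\zeta^{-|j|}g_j\,\mathbf e(-j\cdot s')\Big)ds' .$$
Both brackets are analytic. Absorb the first into $f_1$, take the second as $f_2$, and append $s'$ to $s$. ∎

### C.2 Multiplication that preserves degrees

A linear map $\Phi$ between spaces of trigonometric polynomials is *tame* if, for some $C$, the image of each character $\mathbf e(\xi\cdot u)$ has degree at most $C(1+|\xi|)$ and modulus at most $C(1+|\xi|)^C$.

Compositions of tame maps are tame. Applied termwise to a Fourier series, a tame map sends analytic functions to analytic functions, since exponential decay absorbs polynomial growth. It commutes with integration in $x$, so it also preserves graded functions.

**Lemma C.1.** *Let $a,b,c\ge1$, and let $D>\omega(a,b,c)$ be an integer. The form*
$$B(f,g,h)=\int f(s,t)\,g(s,v)\,h(t,v)\,d\nu_1\,d\nu_2\,d\nu_3$$
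*is a finite sum of forms $\int_{\mathbb T^D}\Phi_1f\cdot\Phi_2g\cdot\Phi_3h\,du$ with tame maps $\Phi_1,\Phi_2,\Phi_3$.*

*Proof.* **Part I: removing the measures.** In Fourier coefficients,
$$\int\phi\psi\,d\nu_1=\sum_{i,i'}m_{i+i'}\phi_i\psi_{i'},\qquad |m_i|\le1.$$
The part with $|i|\ge|i'|$ equals $\sum_{i'}(\Psi\phi)_{i'}\psi_{i'}$, where $(\Psi\phi)_{i'}=\sum_{|i|\ge|i'|}m_{i+i'}\phi_i$. The map $\Psi$ is tame. The part with $|i|<|i'|$ is treated in the same way, with $\phi$ and $\psi$ exchanged.

Doing this for all three measures writes $B$ as a sum of eight forms. Each is obtained by tame substitutions from
$$B_0=\sum_{i\in\mathbb Z^a,\,j\in\mathbb Z^b,\,k\in\mathbb Z^c}f_{ij}g_{ik}h_{jk}.$$

**Part II: splitting by scale.** Let $\ell(i)$ be the least $n\ge0$ with $|i|\le10^n$. Then $10^{\ell(i)}\le10(1+|i|)$. Split $B_0$ into three sums according to which index has the highest level, breaking ties in a fixed order.

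A comparison of two levels involves the indices of just one of $f,g,h$. It is therefore enforced by setting some entries to zero, which is tame. By symmetry, it suffices to treat the sum $B_1$ over triples with $\ell(i)\ge\max\{\ell(j),\ell(k)\}$.

For $n\ge0$ and $z\in\mathbb Z^a$, let $I_{n,z}=\{i:\ell(i)\ge n,\ \lfloor i/10^n\rfloor=z\}$. Then
$$B_1=\sum_{n,z}B_{n,z},\qquad B_{n,z}=\sum_{i\in I_{n,z}}\ \sum_{\ell(j),\ell(k)\le n}f_{ij}\,g_{ik}\,h^{(n)}_{jk},$$
where $h^{(n)}$ keeps only the entries of $h$ with $\max\{\ell(j),\ell(k)\}=n$. After padding with zeros, $B_{n,z}$ is the form $\langle L^a,L^b,L^c\rangle$ with $L=3\cdot10^n$. Its third argument does not depend on $z$.

**Part III: fast multiplication at each scale.** Since $D>\omega(a,b,c)$, some $q\ge2$ satisfies $R\langle q^a,q^b,q^c\rangle\le q^D$. Take the $\lceil\log_qL\rceil$-th tensor power of one such decomposition. It decomposes $\langle L^a,L^b,L^c\rangle$ into at most $(qL)^D$ products, with coefficients polynomially bounded in $L$.

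Use the same decomposition for all $z$, and multiply the three linear forms of its $r$th product by $\gamma_{1r},\gamma_{2r},\gamma_{3r}$ from Lemma A.2(1). Summing over $r$ in each argument gives
$$B_{n,z}=\int F_{n,z}\,G_{n,z}\,H_n\,du .$$
Here $F_{n,z},G_{n,z},H_n$ are linear in the relevant entries of $f,g,h$. For a fixed integer $K$, they have degree at most $K10^n$, and a unit entry contributes at most $K10^{Kn}$ in modulus.

**Part IV: merging the scales.** Since $D>a+b$, we can choose $a$ coordinates $u'$ of $u$ other than $u_1$. With $\Lambda=7K$, define
$$\Phi_1f=\sum_{n,z}\mathbf e\big(\Lambda10^n(u_1+z\cdot u')\big)F_{n,z},\qquad \Phi_2g=\sum_{n,z}\mathbf e\big(\Lambda10^n(2u_1-z\cdot u')\big)G_{n,z},$$
$$\Phi_3h=\sum_n\mathbf e(-3\Lambda10^nu_1)\,H_n .$$
Consider a product of three terms, and let $n$ be their highest level. The factors $F,G,H$ have total degree at most $3K10^n$.

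- If the levels differ, Lemma A.1 shows that the prefactors have frequency at least $3.5K10^n$ in modulus in $u_1$.
- If the levels agree but the two values of $z$ differ, they have frequency at least $7K10^n$ in modulus in a coordinate of $u'$.

In both cases the integral vanishes. In the remaining case the prefactors cancel. Hence $\int\Phi_1f\,\Phi_2g\,\Phi_3h\,du=B_1$.

Finally, the maps are tame. An entry $f_{ij}$ or $g_{ik}$ appears only at levels $n\le\ell(i)$, with one $z$ at each level, and $10^n|z|\le|i|+10^n$. Its image therefore has degree $O(1+|i|)$ and polynomially bounded modulus. An entry $h_{jk}$ appears only at level $\max\{\ell(j),\ell(k)\}$, which gives the same bounds in terms of $|(j,k)|$. ∎

### C.3 Proof of Theorem 4.6

Apply Lemma C.1 with $D=\lfloor\omega(a,b,c)\rfloor+1$ to $f_1,f_2,f_3$, holding $x,y,w,u_0$ fixed. The identity extends from trigonometric polynomials to analytic functions by uniform convergence.

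It writes $p$ as a finite sum of integrals of products of three analytic functions against $du\,d\nu_0(u_0)$ on $\mathbb T^{D+d_0}$. These functions are graded if the $f_i$ are. Lemma A.3 now gives the required explanation, of dimension $D+d_0=\lfloor d^*\rfloor+1$. ∎

## D Lower bounds on the dimension

### D.1 Direct sums of matrix products

Write $N\odot T$ for the direct sum of $N$ copies of $T$. The border rank $\underline R(T)$ is the least $r$ such that $T$ lies in the Zariski closure of the tensors of rank at most $r$. It does not increase under linear substitutions. Bini's theorem states that $R(T^{\otimes n})\le\underline R(T)^ne^{o(n)}$ (Bini, 1980; Bürgisser et al., 1997).

We need the following inequality, which goes back to Schönhage (1981). For $l\ge2$ and $T=\langle l^a,l^b,l^c\rangle$,
$$\underline R(N\odot T)\ge N\,l^{\omega(a,b,c)}. \tag{7}$$
We recall the proof. Let $r=R(N\odot T)\ge N$. The tensor $N\odot T^{\otimes(k+1)}$ is obtained by substitution from $r\odot T^{\otimes k}$. By induction, $R(N\odot T^{\otimes k})\le N\lceil r/N\rceil^k$. Since $R(T^{\otimes k})\ge l^{k\omega(a,b,c)}$, we get $r\ge\frac12Nl^{\omega(a,b,c)}$. Apply this with $N^n$ and $l^n$, and use Bini's theorem.

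### D.2 Proof of Theorem 4.7(1)

The upper bound is Theorem 4.6. For the lower bound, let $M_l(p)$ be the trilinear form
$$(q_1,q_2,q_3)\mapsto\mathbb E[q_1(X)\,q_2(Y)\,q_3(W)]$$
on polynomials of degree at most $2l$ in each coordinate.

**Part I: an explanation bounds the rank.** Under an algebraic explanation of dimension $D$, this form equals $\int Q_1Q_2Q_3\,d\mu$. Here $Q_i$ is a trigonometric polynomial of degree $O(l)$ that is linear in $q_i$, and $\mu$ is the law of $U$ divided by the three denominators. Lemma A.2(2) gives
$$R(M_l(p))=O(l^D). \tag{8}$$

**Part II: the rank for $p^*$.** For $j\ge1$,
$$\int\tfrac{2j+1}2\,4^jP_j(\xi)\,k(\xi,\phi)\,d\xi=\cos j\phi. \tag{9}$$
So the conditional expectation of $q_i$, given the sources, can be any product of cosine polynomials of degree at most $2l$ in the attached source coordinates.

For each coordinate of $s,t,v$, use the orthonormal functions $\sqrt2\cos j\phi$, $1\le j\le l$, in both attached blocks. This produces $\langle l^a,l^b,l^c\rangle$.

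For each coordinate of $u_0$, fix $l$ distinct nodes in $[-1,1]$. In the first two blocks use the Lagrange polynomials in $\cos\phi$ for these nodes. In the third use the functions that represent evaluation at the nodes on cosine polynomials of degree at most $2l$. The triple integrals form a diagonal tensor of size $l$.

Thus $l^{d_0}\odot\langle l^a,l^b,l^c\rangle$ is obtained from $M_l(p^*)$ by substitution. By (7), $\underline R(M_l(p^*))\ge l^{d^*}$.

**Part III: the segment.** Up to a positive scalar, $M_l(p_\theta)$ is polynomial in $\theta$. Having border rank below $l^{d^*}$ is a Zariski closed condition, and it fails at $\theta=1$. So for each $l$ it holds for only finitely many $\theta$. Outside the union of these finite sets, (8) forces $D\ge d^*$. ∎

### D.3 Proof of Theorem 4.7(2)

Let $N=l^m$ and $T=\langle N,N,N\rangle$. By (9), $T$ is obtained by integrating $p^*$ against products of polynomials of modulus at most $e^{Cl}$. Insert the expansion (2) of $p^*$. This writes $T$ as a series of rank-one tensors, the $r$th having entries at most $e^{Cl}e^{-\eta r^{1/D}}$.

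Keep $R_l=O(l^D)$ terms, and round their vectors to complex dyadic numbers with $O(l)$ bits. With large enough constants, the resulting tensor $T'$ differs from $T$ by at most $e^{-l}$ in each entry. The flattening of $T$ has $N^2$ orthogonal rows of norm $\sqrt N$. So for large $l$ the flattening of $T'$ has rank $N^2$, and $R_l\ge N^2$.

Fix an integer $t$ and put $n=N^t$. The entries of $T'^{\otimes t}$ differ from those of $\langle n,n,n\rangle$ by $O(e^{-l})$. On zero-one inputs, each output of the corresponding bilinear map has error $O(n^4e^{-l})$. For large $l$, rounding therefore gives the exact product.

Evaluate the decomposition of $T'^{\otimes t}$ by applying its three linear maps one tensor factor at a time. This takes $O(R_l^{t+1})$ exact operations on numbers with $O(l)$ bits. The circuit has size
$$O(R_l^{t+1}l^2)=O\big(n^{D/m+(D+2)/(mt)}\big).$$
Other sizes $n$ are padded at the cost of a constant factor. Take $t$ large. ∎

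## E Hypothesis test

### E.1 Proof of Proposition 4.9

We have $\mathbb E\rho(\hat P_n,P)^2\le1/n$, so Markov's inequality gives the level.

By Montel's theorem and weak compactness of the latent laws, every sequence in $\mathcal N_M$ has a subsequence whose densities converge pointwise and boundedly to a member of $\mathcal N_M$. Hence $\mathcal N_M$ is compact for the metric $\rho$. A law with $D_{\rm an}(p)>D$ is thus at positive distance from $\mathcal N_M$, and the power tends to one. ∎

### E.2 Proof of Theorem 4.11

**Part I: existence.** We use the classical entropy argument for superpositions (Kolmogorov and Tikhomirov, 1959). Put $L=\log(1/\varepsilon)$, and fix the constants and neighbourhoods in (2), with $D=1$. To uniform accuracy $\varepsilon$, such a function is described by $O(L)$ terms, each with $O(L)$ coefficients of $O(L)$ bits. This set therefore has metric entropy $O(L^3)$.

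Now consider the Banach space of real Chebyshev series in three variables with norm $\sup_\alpha2^{|\alpha|}|c_\alpha|$. In any ball, order $L^3$ coefficients can each vary over order $L$ bits at accuracy $\varepsilon$. So the ball has entropy at least $\eta L^4$ in the uniform norm.

The functions satisfying (2) with $D=1$ thus form a countable union of nowhere dense sets. By Baire's theorem, some function near the constant $1$ is not among them. Normalize it and apply Theorem 4.1.

**Part II: the tensors.** Let $p$ be explicit. Choose an integer $B$ such that $|c_\alpha|\le2^{-k}$ whenever $k\ge1$ and $|\alpha|\ge Bk$. Compute arrays $c^{(k)}$ of integer multiples of $2^{-k}$ that are within $2^{-k}$ of $c$ and vanish for $|\alpha|\ge Bk$. For $l=2^n$ and $1\le j\le n$, put
$$\Delta_{n,j}=2^{(j+1)l}\big(c^{((j+1)l)}-c^{(jl)}\big).$$
This is an integer array with entries of modulus at most $2^{l+1}$. Cut it into $B^3(j+1)^3$ cubes of side $l$.

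For large $n$, there are fewer than $2^n$ cubes over all $j$. Assign them to distinct integers $N\in(2^n,2^{n+1}]$, and pad each with zeros to obtain $T_N$. Set the remaining $T_N$ to zero. This sequence is computable in polynomial time, and its entries have modulus at most $2^N$.

**Part III: low rank gives an explanation.** Suppose that, for some $K$, all but finitely many $T_N$ have decompositions of the stated kind. Fix an integer $h\ge12K$ and a large $n_0\ge2h$. By telescoping,
$$c=c^{(h2^{n_0})}+\sum_{n\ge n_0}\ \sum_{j=h}^{2h-1}2^{-(j+1)2^n}\Delta_{n,j}.$$
The corresponding Chebyshev sums converge uniformly to $p$.

With $l=2^n$, step $n$ contributes $O(l)$ products of three univariate polynomials, each product carrying a prefactor at most $2^{-hl}$. Each polynomial has degree at most $2Bhl$, and at most $l$ nonzero Chebyshev coefficients, of modulus at most $2^{2Kl}$.

On the Bernstein ellipse with parameter $2^{1/(24B)}$, the prefactor times the three uniform norms is at most
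$$2^{-hl}\cdot l^3\,2^{6Kl}\cdot2^{hl/4}\le l^3\,2^{-hl/4}.$$
Listing the terms by $n$ gives (2) with $D=1$. Theorem 4.1 then yields $D_{\rm an}(p)=1$. Hence, if $D_{\rm an}(p)>1$, no such $K$ exists. ∎
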